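# Tight Bounds on the Swap Regret of Multi-Armed Bandits with Advice from Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study swap regret in the adversarial multi-armed bandit problem with $K$ arms, $N$ deterministic experts, and $T$ rounds. After seeing the advice, the forecaster names the expert it follows. It is compared, in expectation, with every fixed rule that replaces each expert by another. Against an oblivious adversary, we show that the minimax swap regret is $\Theta\big(T^{1-1/K}\frac{\ln N}{K}\big)$, with universal constants, whenever $T^{20}\le N\le \exp(T^{1/K})$. The upper bound holds for every $N$ once $T\ge 16^K$. For two arms the rate is $\min\{T,\sqrt T\ln N\}$ for all $N,T\geq 2$. Thus, with a fixed number of arms, seeing the advice removes the known exponential barrier for swap regret over large pools of experts.

## 1. Introduction

Multi-armed bandits with expert advice (Auer et al., 2002) model a choice among a few actions that is guided by a large pool of policies. In each of $T$ rounds, each of $N$ experts recommends one of $K$ arms. The forecaster reads the advice, plays an arm, and learns the loss of that arm only. The regret against the best expert depends only logarithmically on $N$. EXP4 guarantees $O(\sqrt{KT\ln N})$, and Seldin and Lugosi (2016) proved a lower bound of $\Omega(\sqrt{KT\ln N/\ln K})$ by linking independent bandit games. Kale (2014) improved the upper bound to $O(\sqrt{KT\ln(N/K)})$ for $N\ge 2K$. Ito (2024) matched this for forecasters that choose an expert before reading the advice, and Chase et al. (2025) matched it for all forecasters, using an adaptive adversary.

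Swap regret (Blum and Mansour, 2007) asks for more: on the rounds in which the forecaster followed a given expert, no other expert should have done much better. The classical bounds are polynomial in $N$. They are $O(\sqrt{NT\ln N})$ under full information and $\tilde O(N\sqrt T)$ under bandit feedback (Stoltz, 2005; Blum and Mansour, 2007; Ito, 2020). Dagan et al. (2024) and Peng and Rubinstein (2024) showed that under full information $(\ln N/\epsilon)^{O(1/\epsilon)}$ rounds suffice for average swap regret $\epsilon$.

The same two papers show that an exponential dependence on a power of $1/\epsilon$ is unavoidable: when $N$ is large, the swap regret is at least $T/\mathrm{polylog}\,T$. This barrier persists in combinatorial bandits (Kontogiannis et al., 2026). Polynomial rates are known when the actions have a fixed low-dimensional embedding (Fishelson et al., 2025), but advice changes from round to round and provides no such embedding. They are also known when the replacement depends only on the forecaster's prediction, rather than on the expert followed (Garg et al., 2024). Since two arms suffice to produce any binary loss vector on the experts, one might expect the barrier to hold for bandits with expert advice as well.

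We show that it does not. Against an oblivious adversary with deterministic experts, $\max\{16,\,C\ln N/(K\epsilon)\}^K$ rounds suffice for average expected regret $\epsilon$ against every swap. A matching lower bound holds when $T^{20}\le N\le\exp(T^{1/K})$. To our knowledge, no bound of the form $T^{1-c}\,\mathrm{polylog}\,N$ was known, even for two arms and full information. In contrast to ordinary regret, it is essential that the forecaster reads the advice before it chooses.

As in Blum and Mansour (2007), our forecaster keeps an exponentially weighted distribution for every expert. The new ingredient is a potential that reallocates learning rates among the experts in every round. The lower bound uses nested time intervals, as do Dagan et al. (2024) and Peng and Rubinstein (2024), and its innermost level is the linked game of Seldin and Lugosi (2016).

## 2. Problem Setting

Let $K,N,T\ge2$ be integers and write $[n]=\{1,\dots,n\}$. Before the game, the adversary fixes advice $e_{h,t}\in[K]$ and losses $x_t^a\in[0,1]$ for all $h\in[N]$, $a\in[K]$, and $t\in[T]$. In round $t$ the forecaster sees $(e_{1,t},\dots,e_{N,t})$ and names an expert $H_t$, possibly at random. It then plays the arm $A_t=e_{H_t,t}$ and observes $x_t^{A_t}$. The *minimax swap regret* is

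$$
\mathcal R(K,N,T)=\inf_A\ \sup_{x,e}\ \max_{\phi:[N]\to[N]}\ \mathbb E\left[\sum_{t=1}^T\left(x_t^{e_{H_t,t}}-x_t^{e_{\phi(H_t),t}}\right)\right],
$$

where the infimum is over randomized forecasters. Restricting $\phi$ to constant maps gives the usual expected regret. As in that case, the maximum is outside the expectation. The quantity $\mathcal R$ is nondecreasing in $K$, since arms may be left unused.

*Full information* means that the losses of all arms are revealed after each round. The letters $c,C$ denote positive universal constants, which may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3. Main Result

**Theorem 1** *Assume that $K^2\le T\le N^{1/20}$, and let $D=\ln T/\ln\ln N$. Then*

$$
\mathcal R(K,N,T)\asymp
\begin{cases}
T^{1-1/K}\,\dfrac{\ln N}{K} & \text{if } K\le D,\\[2mm]
\dfrac{T}{1+D} & \text{if } K>D.
\end{cases}
$$

The condition $K\le D$ is equivalent to $N\le\exp(T^{1/K})$. The second case is the rate attained under full information by Dagan et al. (2024) and Peng and Rubinstein (2024). The first case follows from two bounds that hold under weaker assumptions.

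**Theorem 2** *If $T\ge16^K$, then $\mathcal R(K,N,T)\le C\,T^{1-1/K}\frac{\ln N}{K}$ for every $N$.*

**Theorem 3** *If $T\ge16^K$ and $N\ge T^{20}$, then $\mathcal R(K,N,T)\ge\frac cK\min\{T,\;T^{1-1/K}\ln N\}$. This holds even with binary losses and full information.*

For two arms we obtain the rate for all $N$ and $T$, and we can measure the value of seeing the advice.

**Corollary 4** *Let $K=2$.*

*(a) For all $N$ and $T$, $\mathcal R(2,N,T)\asymp\min\{T,\sqrt T\ln N\}$.*

*(b) If $N\ge T^{20}$ and the forecaster must name $H_t$ before seeing the advice of round $t$, then the minimax swap regret is at least $cT/(1+D)$.*

## 4. Proof of the Main Result

### 4.1 A potential for swap regret

Let $\Pi$ be the set of distributions on $[N]$ whose entries are all at least $1/(2N)$. For $G\in\mathbb R^{N\times N}$ and $\pi\in\Pi$, define

$$
\Phi(G,\pi)=\sum_u\pi_u\ln\sum_v\frac{\pi_u}{\pi_v}\,e^{G_{uv}/\pi_u},
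\qquad
\Phi(G)=\min_{\pi\in\Pi}\Phi(G,\pi).
$$

Given a minimizer $\pi$, let $Q$ be the row-stochastic matrix with $Q_{uv}\propto\pi_v^{-1}e^{G_{uv}/\pi_u}$. Set $L=2+3\ln(2N)$, so that $L\le9\ln N$.

**Lemma 5** *We have $\Phi(0)\le\ln N$, and $\Phi(G)\ge\sum_uG_{u\phi(u)}-\ln N$ for every map $\phi$. Moreover, $\pi Q\le L\pi$ entrywise.*

**Proof.** For the first claim, take $\pi$ uniform. For the second, keep only the term $v=\phi(u)$ in each inner sum, and use $\pi_v\le1$ and $\sum_u\pi_u\ln\pi_u\ge-\ln N$.

For the third, differentiation gives

$$
\frac{\partial\Phi(G,\pi)}{\partial\pi_w}=1+\alpha_w-\frac{(\pi Q)_w}{\pi_w},
\qquad
\alpha_w=\sum_vQ_{wv}\ln\frac{\pi_w}{\pi_vQ_{wv}}\in[-\ln(2N),\,2\ln(2N)].
$$

The coordinates with $\pi_u>1/(2N)$ carry at least half the mass of $\pi$, so one of them satisfies $(\pi Q)_u\le2\pi_u$. A small amount of mass can be moved from this $u$ to any other $w$ without leaving $\Pi$. By minimality, the derivative in $\pi_w$ is at least the derivative in $\pi_u$. Hence $(\pi Q)_w/\pi_w\le2+\alpha_w-\alpha_u\le L$. ■

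Our forecaster has parameters $\eta>0$ and $\gamma\in(0,1/2]$ and starts with $G=0$. In each round it acts as follows (we drop the index $t$).

1. Compute $\pi$ and $Q$ from $G$, read the advice, and select a distribution $p$ on the experts.
2. With probability $1-\gamma$, draw $H$ from $p$. Otherwise, draw one of the recommended arms uniformly and name an expert that recommends it. Let $\tilde P_a$ be the resulting probability of playing arm $a$.
3. Set $\hat x^a=x^a\mathbf 1\{A=a\}/\tilde P_a$ for each recommended arm, and add $\eta p_u(\hat x^{e_u}-\hat x^{e_v})$ to every entry $G_{uv}$.

It remains to specify $p$. Let $P$ and $P'$ be the distributions of the arm recommended by an expert drawn from $p$ and from $pQ$, respectively. Every recommended arm satisfies $\tilde P_a\ge P_a/2+\gamma/K$. Call $p$ *admissible* if $\eta p_u\le\pi_u\tilde P_{e_u}$ for all $u$, and define its *cost* by

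$$
V(p)=\tfrac12\|P-P'\|_1+\eta\sum_{u,v:\;e_u\ne e_v}\frac{p_u^2Q_{uv}}{\pi_u}\left(\frac1{\tilde P_{e_u}}+\frac1{\tilde P_{e_v}}\right).
$$

**Lemma 6** *If in every round $p$ is admissible and $V(p)\le\bar V$, then the swap regret is at most $2\ln N/\eta+T(\bar V+\gamma)$.*

**Proof.** Fix a round and put $y_{uv}=\eta p_u(\hat x^{e_u}-\hat x^{e_v})/\pi_u$. Admissibility gives $y_{uv}\le1$. Evaluating the new potential at the old minimizer shows that $\Phi(G)$ increases by at most

$$
\sum_u\pi_u\ln\sum_vQ_{uv}e^{y_{uv}}\le\sum_{u,v}\pi_uQ_{uv}\left(y_{uv}+y_{uv}^2\right).
$$

Here we used $\ln z\le z-1$, and $e^y\le1+y+y^2$ for $y\le1$.

Given the past, $\hat x^a$ has mean $x^a$, and $\mathbb E(\hat x^a-\hat x^b)^2\le1/\tilde P_a+1/\tilde P_b$ for $a\ne b$. Also, $\langle P-P',x\rangle\le\frac12\|P-P'\|_1$. So the expected increase is at most $\eta V(p)$.

By Lemma 5, the final matrix satisfies $\mathbb E\sum_uG_{u\phi(u)}\le2\ln N+\eta T\bar V$. The expected regret against $\phi$ is at most $\frac{1-\gamma}{\eta}\,\mathbb E\sum_uG_{u\phi(u)}+\gamma T$, and the lemma follows. ■

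### 4.2 The upper bound

The first term of the cost asks for stationarity only at the level of arms. We can therefore work with a Markov chain on at most $K$ states.

**Lemma 7** *Let $B\ge4$, $\gamma=1/(KB)$, and $\eta=1/(K^52^KB^{K-1})$. For every $G$ and every advice vector, there is an admissible $p$ with $V(p)\le11L/(KB)$.*

**Proof.** Let $W_a=\sum_{u:e_u=a}\pi_u$. Number the recommended arms $1,\dots,k$ so that $W_1\ge\dots\ge W_k$, and put $U_a=W_a+\dots+W_k\le KW_a$. Define a stochastic matrix with positive entries by

$$
M_{ab}=\frac1{W_a}\sum_{u:e_u=a}\ \sum_{v:e_v=b}\pi_uQ_{uv}.
$$

Lemma 5 gives $W_aM_{ab}\le LW_b$. Thus, for $i<k$,

$$
\sum_{b>i}M_{ab}\le L\,U_{i+1}/W_a. \tag{1}
$$

We will choose a distribution $P$ on the arms and set $p_u=P_a\pi_u/W_a$ for $a=e_u$. Then $P'=PM$. Since $P_a(1/\tilde P_a+1/\tilde P_b)\le3/\tilde P_b$,

$$
V(p)\le\tfrac12\|P-PM\|_1+3\eta\sum_{a\ne b}\frac{P_aM_{ab}}{W_a\tilde P_b}. \tag{2}
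$$

*The support of $P$.* Let $z_i=U_i/U_{i+1}$ for $i<k$, and let $z_k=\infty$. Let $s$ be the least index with $z_1+\dots+z_s>KB$. By the inequality of arithmetic and geometric means, together with $(K/m)^m\le2^K$,

$$
\text{the product of any $m$ of } z_1,\dots,z_{s-1}\text{ is at most }2^KB^m. \tag{3}
$$

Since $1/U_a=z_1\cdots z_{a-1}$, it follows that

$$
1/W_a\le K2^KB^{a-1}\qquad\text{for }a\le s. \tag{4}
$$

In particular, $W_a\ge2\eta$ for $a\le s$, so every $P$ supported on $[s]$ gives an admissible $p$.

*The first term of (2).* If $s=k$, let $P$ be the stationary distribution of $M$, so that the first term vanishes.

If $s<k$, run a chain $Y_0=1,Y_1,\dots$ with transition matrix $M$ until the first time $\tau$ at which it leaves $[s]$. Since $M$ is positive, $\mathbb E\tau<\infty$. Let

$$
P_a=\mathbb E\big|\{0\le n<\tau:Y_n=a\}\big|\,\big/\,\mathbb E\tau.
$$

By telescoping, $(P-PM)\,\mathbb E\tau$ is the law of $Y_0$ minus the law of $Y_\tau$. Hence $\frac12\|P-PM\|_1=1/\mathbb E\tau$.

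To bound $\mathbb E\tau$ from below, let $\mathcal I=\{i\le s:z_i\ge2\}$ and

$$
f(a)=\sum_{i\in\mathcal I,\ i<a}(z_i-1)=\sum_{i\in\mathcal I,\ i<a}\frac{W_i}{U_{i+1}}.
$$

Then $f(Y_0)=0$ and $f(Y_\tau)\ge\sum_{i\le s}(z_i-2)\ge KB/2$. For $a\le s$, inequality (1) gives

$$
\sum_bM_{ab}\big(f(b)-f(a)\big)\le\frac L{W_a}\sum_{i\in\mathcal I,\ i\ge a}W_i\le2L.
$$

For the last step, let $i_0$ be the smallest index in the sum, if there is one. Since $z_{i_0}\ge2$, the sum is at most $U_{i_0}\le2W_{i_0}\le2W_a$. Optional stopping now yields $2L\,\mathbb E\tau\ge KB/2$. So in both cases

$$
\tfrac12\|P-PM\|_1\le4L/(KB). \tag{5}
$$

*The second term of (2), for $a\le K-1$.* We have $\tilde P_b\ge P_b/2+1/(K^2B)$. By (5), therefore,

$$
\sum_b(PM)_b/\tilde P_b\le2K+4KL\le5KL.
$$

By (4), these arms contribute at most $3\eta\cdot K2^KB^{K-2}\cdot5KL\le4L/(KB)$.

*The second term of (2), for $a=K$.* This arm contributes only if $s=k=K$, in which case $P$ is stationary. Fix $b<K$. The stationary flow into $[b]$ equals the flow out of it, so (1) gives

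$$
P_KM_{Kb}\le\sum_{a\le b}P_a\frac{LU_{b+1}}{W_a}\le KL\left(\frac{P_b}{z_b}+\frac1{z_{b-1}z_b}\right),
$$

where the last fraction is absent if $b=1$. Multiplying by $1/W_K=z_1\cdots z_{K-1}$ and applying (3), we obtain

$$
\frac{P_KM_{Kb}}{W_K}\le KL\,2^KB^{K-2}\left(P_b+\frac1B\right)\le K^3L\,2^KB^{K-2}\,\tilde P_b.
$$

So arm $K$ contributes at most $3\eta K^4L2^KB^{K-2}=3L/(KB)$. The three bounds sum to $11L/(KB)$. ■

**Proof of Theorem 2.** Take $B=T^{1/K}/4\ge4$. By Lemmas 6 and 7,

$$
\mathcal R\le2K^52^KB^{K-1}\ln N+\frac{12LT}{KB}
=\frac{T^{1-1/K}}{K}\left(8K^62^{-K}\ln N+48L\right).
$$

The factor $K^62^{-K}$ is bounded, and $L\le9\ln N$. ■

### 4.3 The lower bound

In the construction, the arms form a ladder of decreasing losses, and each rung has its own time scale. An expert on a rung has a constant chance of leaving it at the end of every interval of that scale. Whichever such expert the forecaster names is therefore likely to be in its last interval. Its replacement is designed to beat it there, and also after it has dropped to the bottom.

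**Proof of Theorem 3.** We draw the losses, the advice, and the map $\phi$ at random before the game, and bound the expected regret of an arbitrary full-information forecaster. Set

$$
r=\min\left\{\left\lfloor\tfrac{\ln N}{20}\right\rfloor,\lfloor T^{1/K}\rfloor\right\},\qquad
q=\left\lceil T^{1/K}/r\right\rceil,\qquad
T_0=(rq)^K,\qquad
\varepsilon=\frac1{72Kq}.
$$

Then $r\ge\frac1{40}\min\{\ln N,T^{1/K}\}$, $q\le2T^{1/K}/r$, and $T\le T_0\le2^KT\le T^{5/4}$. We define $T_0$ rounds and play the first $T$. Number the arms $0,\dots,d$, where $d=K-1$.

*Time.* For each $0\le j<d$, cut $[T_0]$ into consecutive *$j$-cells* of length $(rq)^{K-j}$. Also cut it into *$d$-cells* of length $rq^2$ and into *blocks* of length $q^2$. For $1\le j\le d$, group consecutive $j$-cells, $r$ at a time, into *$j$-windows*. Thus:

- for $j\le d-2$, a $j$-cell consists of $q$ windows of level $j+1$;
- a $(d-1)$-cell is a single $d$-window;
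- a $d$-cell consists of $r$ blocks.

*Losses.* Each block receives an independent uniform sign $S\in\{-1,1\}$. Given the signs, the losses $X_t^a$ are independent Bernoulli variables. Arm $j<d$ has mean $\frac12+\frac{d-1-j}{2K}$, and arm $d$ has mean $\frac12-\varepsilon-2\varepsilon S$. The *good arm* of a block is $d$ if $S=1$, and $d-1$ otherwise.

*Advice.* A *piece* is an interval of rounds with a recommendation for each of them. There are two kinds.

- A *run* of level $j\in[d]$ recommends arm $j$ throughout. It may begin in any round, must end at the end of a $j$-cell, and may meet at most $r$ such cells. If it meets $i$ of them, its weight is $2^{-i}T^{-4}$.
- A *guess* is a $d$-cell together with a choice of arm $d-1$ or $d$ for each of its blocks. It has level $d$ and weight $2^{-r}T^{-4}$.

The $2^r$ guesses on a cell are the experts by which Seldin and Lugosi (2016) link $r$ two-armed games.

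The total weight $Z$ of all pieces satisfies

$$
Z\le KT_0T^{-4}\le\varepsilon/96.
$$

Indeed, $K^2\le\sqrt T$, $q\le2\sqrt T$, and $T\ge256$, so $6912K^2qT_0\le13824\,T^{9/4}\le T^4$.

A *program* is a list of at most four pieces with strictly increasing first rounds. In round $t$ it consults the last of its pieces that has begun. If that piece contains $t$, the program follows it. Otherwise, or if no piece has begun, it recommends arm $0$.

The weight $w$ of a program is the product of the weights of its pieces. Make $(2^rT^4)^4\,w$ copies of each program, which is a positive integer. The total number of copies is at most

$$
\frac{16^rT^{16}}{1-Z}\le N^{0.14}\,T^{17}\le N.
$$

Add copies of the empty program until there are $N$ in total. Assign them to the experts by a uniformly random permutation, independently of the signs and losses.

*The swap.* Let $\omega$ be a nonempty program. Let $\rho$ be its last piece, $j$ the level of $\rho$, and $I$ the last $j$-cell that $\rho$ meets. Build a random program $\omega'$ as follows, using fresh randomness.

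1. Start with $\rho$.
2. If $j<d$, draw a uniform $(j+1)$-window $J\subseteq I$. Append $\rho\cap J$ as a run of level $j+1$, and then the part of $\rho$ after $J$ as a run of level $j$. If $j=d$, append instead the guess on $I$ that picks the good arm in every block.
3. Draw a uniform $1$-window $J'$, and append the part of $J'$ after the end of $\rho$ as a run of level $1$.

Empty intervals are omitted, and $\rho$ is omitted if the next piece does not begin strictly later. The result is a program. If $\omega$ is empty, let $\omega'$ be a uniform $1$-window, as a run of level $1$. The map $\phi$ sends every expert with program $\omega$ to an expert with program $\omega'$.

*What the forecaster knows.* Fix a round $t$. To form the *trace* of a program, delete the pieces that begin after $t$. If the last remaining piece is a run containing $t$, cut it at the end of the current cell of its level. The trace is itself a program, and it gives the same advice as the original up to round $t$.

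Consequently, $H_t$ is a function of the traces of all experts, the past losses, and the forecaster's randomization. Condition on these and on all the signs, and let $\bar\omega$ be the trace of $H_t$. Because the permutation is uniform, the program $\omega$ of $H_t$ is distributed over the programs with trace $\bar\omega$ in proportion to their numbers of copies. There are three possibilities:

- (i) $\omega=\bar\omega$.
- (ii) $\omega$ has the same number of pieces as $\bar\omega$, but its last run is longer.
- (iii) $\omega$ has more pieces than $\bar\omega$.

Each additional cell halves the weight of a run. So for each copy of $\bar\omega$, there is at most one copy of type (ii) and there are at most $2Z/(1-Z)\le4Z$ copies of type (iii). Hence case (i) has a probability $\lambda(\bar\omega)\ge1/3$ that depends only on $\bar\omega$, and case (iii) has probability at most $4Z$.

*The regret in round $t$.* In case (iii) the regret is at least $-1$. In case (ii), round $t$ lies in the last run of $\omega$ but before its last cell. Then $\omega'$ recommends the same arm as $\omega$, and the regret is zero.

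In case (i), either $t\in\rho\cap I$, or $t$ comes after $\rho$, or $\omega$ is empty. Let $S$ be the sign of the current block. Averaging over the windows and the current losses gives the following.

| $\omega$ recommends | $\omega'$ recommends | Expected regret |
|---|---|---|
| an arm $a\le d-2$ | $a+1$ with probability $1/q$, otherwise $a$ | $1/(2Kq)$ |
| $d-1$, not by a guess | $d$ | $\varepsilon+2\varepsilon S$ |
| $d-1$, by a guess | the good arm | $\frac32\varepsilon(1+S)$ |
| $d$ | the good arm | $\frac12\varepsilon(1-S)$ |

Each entry has the form $\alpha(\bar\omega)+\beta(\bar\omega)S$ with $\alpha\ge\varepsilon/2$ and $|\beta|\le2\varepsilon$. Therefore the expected regret in round $t$ is at least

$$
\frac\varepsilon6+\mathbb E\big[\lambda(\bar\omega)\beta(\bar\omega)S\big]-4Z\ \ge\ \frac\varepsilon6-2\varepsilon\delta-4Z,
$$

where $\delta$ is the total variation distance between the laws of $\bar\omega$ given $S=1$ and given $S=-1$.

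Of the variables that determine $\bar\omega$, only the earlier losses of arm $d$ in the current block depend on $S$. There are fewer than $q^2$ of them. Each contributes a Kullback–Leibler divergence of at most $(4\varepsilon)^2/(\frac14-\varepsilon^2)\le72\varepsilon^2$. Pinsker's inequality gives $\delta\le6\varepsilon q\le1/24$.

Every round thus contributes at least $\varepsilon/6-\varepsilon/12-\varepsilon/24=\varepsilon/24$. Summing over the rounds,

$$
\mathcal R\ge\frac{\varepsilon T}{24}\ge\frac{r\,T^{1-1/K}}{3456K}.
$$

The lower bound on $r$ completes the proof. ■

### 4.4 Combining the bounds

**Proof of Theorem 1.** If $D\ge2$, then $T\ge(\ln N)^2\ge(20\ln2)^2>190$, and hence $\ln N>100$.

Suppose first that $K\le D$. Then $T^{1/K}\ge\ln N>16$, and Theorems 2 and 3 give the claim.

Now suppose that $K>D$. For the lower bound, use only $k=\max\{2,\lceil D\rceil\}\le K$ arms, so that $T^{1/k}\le\ln N$. If $D\ge2$, then $T^{1/k}\ge(\ln N)^{2/3}>16$. If $D<2$ and $T\ge256$, then again $T^{1/k}\ge16$. In both cases Theorem 3 gives the bound $cT/k$. If $T<256$, a single round suffices: let the experts disagree between two arms and give loss $1$ to a random one of them, with all other losses zero. This forces regret $1/2$. All these bounds hold with binary losses and full information.

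For the upper bound, let $m=\lfloor\ln T/(4\ln L)\rfloor$. Since $\ln L\le2\ln\ln N$, we have $m\ge\lfloor D/8\rfloor$. If $m<8$, the trivial bound $T$ suffices.

Otherwise, we average the iterates of $Q$, as in the approximate fixed points of Zhang et al. (2024). Take

$$
p=\frac1m\sum_{i=0}^{m-1}\pi Q^i,\qquad\gamma=\frac1m,\qquad\eta=\frac1{m^2T^{3/4}}.
$$

Lemma 5 gives $p\le L^m\pi\le T^{1/4}\pi$. Also, $\frac12\|p-pQ\|_1\le1/m$ and $\tilde P_a\ge1/(m\sqrt T)$. So $p$ is admissible and $V(p)\le3/m$. Lemma 6 then yields

$$
\mathcal R\le2m^2T^{3/4}\ln N+4T/m.
$$

Since $\ln N\le L\le T^{1/32}$ and $m\le\ln T$, this is at most $CT/m\le CT/(1+D)$. ■

**Proof of Corollary 4.** (a) The upper bound follows from Theorem 2 and $\mathcal R\le T$.

If $T<256$ or $N<256^{20}$, the lower bound amounts to $\mathcal R\ge c\sqrt T$. This follows by taking constant experts, because the minimax regret of a $K$-armed bandit is at least $\frac1{20}\min\{\sqrt{KT},T\}$ (Auer et al., 2002, Theorem 5.1).

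Otherwise, let $T_1=\min\{T,\lfloor N^{1/20}\rfloor\}\ge256$ and $m=\lceil\sqrt{T/T_1}\rceil$. Take the construction of Theorem 3 for two arms and horizon $T_1$, in which $\varepsilon\ge c\min\{1,\ln N/\sqrt{T_1}\}$. Repeat every round $m^2$ times with fresh losses, and replace each mean $\mu$ by $\frac12+(\mu-\frac12)/m$.

All differences of means, including those in case (iii), are divided by $m$. The bound on $\delta$ is unchanged. Each of the first $T$ rounds therefore contributes at least $\varepsilon/(24m)$, for a total of at least

$$
c\sqrt T\min\{\sqrt{T_1},\ln N\}\ge c\min\{T,\sqrt T\ln N\}.
$$

(b) Take the $k$-armed instance with binary losses from the lower bound for $K>D$ in the proof of Theorem 1. Form a two-armed game in which one arm always has loss $0$ and the other always has loss $1$. In each round, let every expert recommend the arm whose loss it suffers in the $k$-armed instance. A forecaster that names $H_t$ before seeing this advice can be simulated, with the same regret, by a full-information forecaster in the $k$-armed instance. ■

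## 5. Discussion

We determined the minimax swap regret for bandits with deterministic expert advice when $K^2\le T\le N^{1/20}$, and for all $N$ and $T$ when $K=2$. In these ranges bandit feedback costs only a constant factor, since the lower bounds of Theorem 3 hold under full information, as does the classical $\sqrt T$ bound for two experts. Two arms are special: a bound of the form $\sqrt T\,\mathrm{polylog}\,N$ holds for $K=2$ and fails for every $K\ge3$.

Under full information one may take $\hat x=x$ in our forecaster. Its distributions over experts are then deterministic, and the proof of Lemma 6 applies to every individual sequence. Their swap regret therefore obeys the bound of Theorem 2 even against an adaptive adversary, with $\phi$ chosen in hindsight. We have not proved this stronger statement under bandit feedback.

Our bounds concern the worst pool of experts, and particular pools can be much easier. For example, if the pool contains the $K$ constant experts, the forecaster may name only those and faces only $N^K$ relevant swaps. Characterizing the swap regret of a given pool remains open, as does the exact rate for $K\ge3$ and $N<T^{20}$.

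## References

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Avrim Blum and Yishay Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

Zachary Chase, Shinji Ito, and Idan Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

Yuval Dagan, Constantinos Daskalakis, Maxwell Fishelson, and Noah Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In *Proceedings of the Symposium on Theory of Computing (STOC)*, 2024.

Maxwell Fishelson, Robert Kleinberg, Princewill Okoroafor, Renato Paes Leme, Jon Schneider, and Yifeng Teng. Full swap regret and discretized calibration. In *Proceedings of the International Conference on Algorithmic Learning Theory (ALT)*, 2025.

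Sumegha Garg, Christopher Jung, Omer Reingold, and Aaron Roth. Oracle efficient online multicalibration and omniprediction. In *Proceedings of the Symposium on Discrete Algorithms (SODA)*, 2024.

Shinji Ito. A tight lower bound and efficient reduction for swap regret. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2020.

Shinji Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2024.

Satyen Kale. Multiarmed bandits with limited expert advice. In *Proceedings of the Conference on Learning Theory (COLT)*, 2014.

Andreas Kontogiannis, Vasilis Pollatos, Panayotis Mertikopoulos, and Ioannis Panageas. Efficient swap regret minimization in combinatorial bandits. arXiv:2602.02087, 2026.

Binghui Peng and Aviad Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *Proceedings of the Symposium on Theory of Computing (STOC)*, 2024.

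Yevgeny Seldin and Gábor Lugosi. A lower bound for multi-armed bandits with expert advice. In *European Workshop on Reinforcement Learning (EWRL)*, 2016.

Gilles Stoltz. *Incomplete Information and Internal Regret in Prediction of Individual Sequences.* PhD thesis, Université Paris-Sud, 2005.

Brian Hu Zhang, Ioannis Anagnostides, Gabriele Farina, and Tuomas Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2024.
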